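\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Nonlocal Convergence of Polymatrix Competitive Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polymatrix competitive gradient descent (PCGD) is designed to solve $n$-player games with a step size that does not depend on how strongly the players compete. Its convergence theorem, due to Ma et al., covers only an unspecified neighborhood of an equilibrium with invertible game Hessian. We remove both restrictions for a class of monotone games that includes convex-concave zero-sum, network zero-sum, and strongly monotone general-sum games. We assume that the symmetric part $S$ of the game Hessian is bounded by $\ell$ and $\rho$-Lipschitz, and we assume no bound on the antisymmetric part. From any initial distance $R$, PCGD with a suitable constant step converges to a Nash equilibrium at the tight last-iterate rate $O(1/\sqrt{k})$. In the zero-sum case, the largest safe step is of order $1/(\ell+\sqrt{\ell\rho R})$, up to the square root of a logarithm. We show that the theorem cannot extend to all monotone general-sum games for PCGD, and that it does once the local game keeps only the competitive interactions. We also replace the local step size bound $1/(4\|S\|)$ by the optimal bound $n/((n-1)\|S\|)$.
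\end{abstract}

\section{Introduction}

\paragraph{Competitive optimization} asks for an equilibrium among several agents, each of whom controls some of the variables and has a loss that depends on all of them. The Jacobian of the players' gradients has a symmetric part $S$, which acts as curvature, and an antisymmetric part $A$, which comes from competition and causes rotation \cite{balduzzi}. The game is \emph{monotone} if $S\succeq0$.

\paragraph{Explicit methods and strong interactions.} Rotation can make simultaneous gradient descent diverge. The extragradient and optimistic methods repair this, with a last-iterate rate of $O(1/\sqrt k)$ in monotone games \cite{golowich,gorbunov}. Their step sizes must shrink as $\|A\|$ grows. The recent local theory for multi-player gradient adjustment has a similar restriction \cite{foglia}.

\paragraph{Competitive gradient descent (CGD).} Sch\"afer and Anandkumar \cite{cgd} avoid this restriction by solving a regularized bilinear game at each step. For two-player zero-sum games they prove exponential convergence, given a positive lower bound on a combination of curvature and interaction, and a small enough initial gradient. Vyas, Bullins, and Azizzadenesheli \cite{cgo} study a generalization, also for two-player zero-sum games. Their nonlocal results require either vanishing steps and a strict coherence condition, or an optimistic correction whose step is limited by the Lipschitz constant of the full gradient.

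\paragraph{CGD for many players.} Ma, Letcher, Sch\"afer, Shi, and Anandkumar \cite{pcgd} extend CGD to $n$-player general-sum games under the name PCGD. Their main theorem gives local exponential convergence for $\eta<1/(4\|S\|)$ when the game Hessian is invertible. It does not bound the size of the neighborhood, so it leaves open whether a run from a given starting point is insensitive to $A$. It also excludes degenerate and non-isolated equilibria.

\paragraph{Other implicit methods.} Chen and Wei \cite{chenwei} obtain global rates by treating a \emph{constant} antisymmetric part implicitly. Newton-type methods with an extragradient or dual extrapolation step handle general smooth monotone problems, also with inexact Jacobians, and can be faster than PCGD \cite{ms,agafonov,zhang}. PCGD has no second step to correct its linearization error, so these analyses do not apply to it. Our subject is the convergence of PCGD, and we claim no new oracle complexity bounds.

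\paragraph{Our contributions.} We strengthen the theorem of \cite{pcgd} as follows.
\begin{itemize}[leftmargin=*]
\item We prove convergence from an arbitrary distance, with a constant step and a last-iterate rate, without assuming invertibility (Theorem~\ref{thm:main}). Neither the step nor the rate depends on $A$. To our knowledge, this is new already for CGD in two-player convex-concave games.
\item We show that the result is nearly sharp. In zero-sum games the guaranteed basin has radius of order $1/(\eta^2\ell\rho\log\frac1{\eta\ell})$, and cycles first become possible at a radius of order exactly $1/(\eta^2\ell\rho)$ (Theorem~\ref{thm:cycle}). Our structural condition for general-sum games cannot be dropped (Proposition~\ref{prop:escape}), but a simple variant of PCGD does not need it.
\item In the local setting of \cite{pcgd}, we find the optimal step size bound (Theorem~\ref{thm:local}).
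\end{itemize}

\section{Polymatrix Competitive Gradient Descent}

\paragraph{Setting and notation.} There are $n\ge2$ players. Player $i$ chooses $\theta^i\in\R^{d_i}$ to minimize a twice continuously differentiable loss $L^i(\theta)$, where $\theta=(\theta^1,\dots,\theta^n)$. Put
\[
\xi=(\nabla_1L^1,\dots,\nabla_nL^n),\qquad H=\nabla\xi,\qquad S=\tfrac12(H+H^\top),\qquad A=\tfrac12(H-H^\top).
\]
Let $H_d$ be the block-diagonal part of $H$, and let $H_o=H-H_d$. The matrix $H_d$ is symmetric and is also the block-diagonal part of $S$. Norms are Euclidean norms and their operator norms. A \emph{local Nash equilibrium} is a point at which each $\theta^i$ is a local minimizer of $L^i$ when the other strategies are fixed.

\paragraph{The update.} We study the iteration
\begin{equation}\label{eq:update}
\theta_{k+1}=\theta_k-\eta\bigl(I+\eta(H-E)(\theta_k)\bigr)^{-1}\xi(\theta_k),\qquad E=H_d\quad\text{or}\quad E=S.
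\end{equation}
For $E=H_d$ we have $H-E=H_o$, and \eqref{eq:update} is PCGD as defined in \cite{pcgd}. For $E=S$ we have $H-E=A$, and we call the method \emph{skew PCGD}. Its step is the equilibrium of the same regularized polymatrix game, with each pairwise interaction replaced by its zero-sum part. Both methods solve one linear system per step, and they coincide when $S=H_d$.

\paragraph{Why assume $S\succeq0$?} The theorem in \cite{pcgd} is stated for every local Nash equilibrium with invertible $H$, but its proof uses $S\succeq0$. This does not follow from the Nash property, as an example of Letcher shows \cite[Example 7]{balduzzi}, and it cannot be omitted. For $L^1=L^2=\frac12(x^2+y^2)+2xy$, the origin is a strict Nash equilibrium and $H$ is invertible. Yet for every $\eta<1/2$, PCGD multiplies $(1,-1)$ by $(1-\eta)/(1-2\eta)>1$. We therefore read that theorem as including the hypothesis $S\succeq0$ at the equilibrium.

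\section{Theoretical Results}

Our hypotheses involve only the symmetric part of the game Hessian. The proofs are in Appendix~\ref{app}.

\begin{definition}[Regular game]
Let $\ell>0$, $\rho\ge0$, and $\beta\ge1$. A game is \emph{$(\ell,\rho,\beta)$-regular} on an open convex set, for a given choice of $E$, if for all $\theta,\theta'$ in that set
\begin{gather}
0\preceq S(\theta)\preceq\ell I,\qquad \|S(\theta)-S(\theta')\|\le\rho\|\theta-\theta'\|,\label{eq:mono}\\
E(\theta)\preceq\beta S(\theta).\label{eq:dom}
\end{gather}
\end{definition}

Condition \eqref{eq:dom} holds with $\beta=1$ for PCGD in two-player and network zero-sum games, and for skew PCGD in every game. Section~\ref{sec:inst} discusses further cases. The following is our main result.

\begin{theorem}\label{thm:main}
Let $\xi(\bar\theta)=0$, and let the game be $(\ell,\rho,\beta)$-regular on the open ball of radius $10R$ about $\bar\theta$. Let $\mu\ge0$ satisfy $S\succeq\mu I$ on this ball. For $\eta>0$ put
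\[
\gamma=\eta\beta\ell\,(1+\eta\rho R).
\]
Suppose that one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $\|\theta_0-\bar\theta\|\le R$ and $\gamma\log\bigl(2+\frac1{\eta\ell}\bigr)\le c$, where $c=10^{-7}$;
\item $\gamma\le1/2000$, and no iterate is farther than $2R$ from $\bar\theta$.
\end{enumerate}
Then the iterates \eqref{eq:update} are well defined, stay within distance $2R$ of $\bar\theta$, and converge to a local Nash equilibrium. For every $k\ge1$,
\begin{equation}\label{eq:rate}
\|\xi(\theta_k)\|\le\frac{16R}{\eta\sqrt k}\,\exp\Bigl(-\frac{\eta\mu(k-1)}8\Bigr).
\end{equation}
\end{theorem}

We have not optimized the constants. The value $\mu=0$ is allowed, $H$ may be singular, and the equilibria need not be isolated. If $H(\bar\theta)$ is invertible, the limit is $\bar\theta$ and PCGD eventually converges exponentially even when $\mu=0$.

To compare with \cite{pcgd}, take a game that is regular on the whole space with $\beta=1$. Let $\eta\ell$ be below a small absolute constant, which is a step size rule of the same form as theirs. Part (a) then gives convergence from every point within a distance of order
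\begin{equation}\label{eq:basin}
\frac1{\eta^2\ell\rho\,\log(1/(\eta\ell))}
\end{equation}
of an equilibrium, whatever $A$ is. For $\mu=0$, the rate \eqref{eq:rate} is best possible up to its constant.

\begin{example}
Let $L^1=a\theta^1\theta^2=-L^2$ with scalar strategies, and let $\|\theta_0\|=R$. Then $S=0$ and $\|\xi(\theta_k)\|=aR(1+\eta^2a^2)^{-k/2}$. For $a=1/(\eta\sqrt k)$ this is at least $R/(\eta\sqrt{ek})$.
\end{example}

In the setting of \eqref{eq:basin}, part (b) shows that every orbit confined to the ball of radius $1/(2000\eta^2\ell\rho)$ about $\bar\theta$ converges. The next theorem shows that this radius is optimal up to a constant, and hence that \eqref{eq:basin} is optimal up to its logarithm.

\begin{theorem}\label{thm:cycle}
There is an absolute constant $C$ with the following property. For all $\ell,\rho,\eta>0$ with $\eta\ell\le1$, some smooth zero-sum game on $\R^2\times\R^2$ is $(\ell,\rho,1)$-regular everywhere, has a Nash equilibrium at $0$ with $H(0)$ invertible, and has a nonconstant periodic PCGD orbit within distance $C/(\eta^2\ell\rho)$ of $0$.
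\end{theorem}

Without \eqref{eq:dom}, the conclusion of Theorem~\ref{thm:main} fails for PCGD, however small the step is.

\begin{proposition}\label{prop:escape}
There are absolute constants $\ell,\rho$ such that for every $0<R<1/8$ there are a two-player polynomial game and a point $\theta_0$ of norm $R$ with the following properties. The game satisfies \eqref{eq:mono} on $\{\|\theta\|\le1/8\}$, and $0$ is a strict local Nash equilibrium with $H(0)$ invertible. For every $0<\eta\le1/2$, PCGD started at $\theta_0$ leaves $\{\|\theta\|\le1/8\}$.
\end{proposition}

Finally, we return to the setting of \cite{pcgd}, where hypotheses are made at a single point.

\begin{theorem}\label{thm:local}
Suppose that $\xi(\bar\theta)=0$, and that at $\bar\theta$ the matrix $H$ is invertible and $S\succeq0$. With the convention $1/0=\infty$, PCGD converges locally to $\bar\theta$ at an exponential rate whenever
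\[
0<\eta<\eta_*:=\frac2{\lambda_{\max}(2H_d-S)}.
\]
Moreover,
\[
\eta_*\ge\max\Bigl\{\frac n{(n-1)\|S\|},\ \frac1{\|H_d\|}\Bigr\}.
\]
For quadratic games with $A=0$, local convergence fails for every $\eta>\eta_*$. The constant $n/(n-1)$ is optimal for every $n\ge2$.
\end{theorem}

The bound $1/\|H_d\|$ involves only each player's own curvature. Locally, then, the step need not be adapted to collaborative interactions either. The condition $\eta<\eta_*$ is a semidefinite version of the $P$-regular splitting condition from numerical linear algebra \cite{benzi}, and our eigenvalue argument is the usual one for such splittings.

\section{Instantiation to Zero-Sum and General-Sum Games}\label{sec:inst}

\paragraph{Zero-sum games.} Suppose that $L^i=g_i(\theta^i)+\sum_{j\ne i}f_{ij}(\theta^i,\theta^j)$, where $f_{ij}(\theta^i,\theta^j)=-f_{ji}(\theta^j,\theta^i)$. This covers two-player zero-sum games and network zero-sum games with nonlinear interactions. The off-diagonal blocks of $S$ vanish, so $\beta=1$. Condition \eqref{eq:mono} asks only that each block $\nabla_{ii}L^i$ be positive semidefinite, bounded, and Lipschitz.

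\paragraph{General-sum games.} If $\mu I\preceq S\preceq\ell I$ with $\mu>0$, then PCGD satisfies \eqref{eq:dom} with $\beta=\ell/\mu$. More generally, for $\beta>1$ the inequality $H_d\preceq\beta S$ is equivalent to
\[
H_d+\tfrac\beta{\beta-1}(S-H_d)\succeq0.
\]
Thus PCGD is covered whenever $S$ stays positive semidefinite after its off-diagonal blocks are amplified by a fixed factor greater than one. Skew PCGD needs no such margin.

\paragraph{Choosing the step size.} Solving condition (a) for $\eta$ gives the following rule.

\begin{corollary}
There is an absolute constant $c_1>0$ such that the following holds. Let a game satisfy \eqref{eq:mono} everywhere and have a Nash equilibrium within distance $R$ of $\theta_0$. If
\[
0<\eta\le\frac{c_1}{\ell+\sqrt{\ell\rho R\,\log(2+\rho R/\ell)}},
\]
then skew PCGD converges to a Nash equilibrium and $\|\xi(\theta_k)\|\le16R/(\eta\sqrt k)$. In the zero-sum games above, the same holds for PCGD.
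\end{corollary}
\begin{proof}
Put $z=\eta\ell$ and $M=\rho R/\ell$. Condition (a) reads $(z+Mz^2)\log(2+1/z)\le c$, and its left side increases with $z$. At the largest allowed $z$ we have $z\le c_1$, $Mz^2\le c_1^2/\log(2+M)$, and $2+1/z\le(2+1/c_1)(2+M)$. So the left side is at most $c_1\log(2+1/c_1)+c_1^2(1+\log_2(2+1/c_1))$, which is below $c$ for small $c_1$. The limit is a Nash equilibrium because each loss is convex in its player's strategy.
\end{proof}

Conversely, Theorem~\ref{thm:cycle} gives a cycle within distance $R$ whenever $\sqrt{C/(\ell\rho R)}\le\eta\le1/\ell$. Steps above $2/\ell$ fail for $L^1=-L^2=\frac\ell2(x^2-y^2)$. The rule is therefore optimal up to a constant and the square root of the logarithm.

\section{Conclusion}

The insensitivity of PCGD to competitive interactions persists far from equilibrium and at degenerate equilibria, provided that $S$ is positive semidefinite, bounded, Lipschitz, and dominates its diagonal blocks. Skew PCGD has the same guarantee without the last condition. Two quantitative questions remain open. We do not know whether the logarithm in \eqref{eq:basin} is necessary, and we have not shown that the dependence on $\beta$ is optimal. It would also be useful to treat sampled gradients and Hessians, which arise in reinforcement learning.

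\appendix
\section{Proofs of the theoretical results}\label{app}

In this appendix, $|\cdot|$ denotes the Euclidean norm of a vector.

\subsection{Proof of Theorem~\ref{thm:main}}

We first bound the linearization error of a step by the monotonicity gained along that step. We then construct a decreasing potential, which gives the rate. Finally, we charge any outward drift of the iterates to the decrease of this potential.

\paragraph{Normalization.} Use the variable $x=(\theta-\bar\theta)/R$, replace $\xi$ by $x\mapsto(\eta/R)\xi(\bar\theta+Rx)$, and multiply $H,S,E$ by $\eta$. The step size becomes $1$, and $\xi(0)=0$. Put
\[
\varepsilon=\eta\beta\ell,\qquad\kappa=1+\eta\rho R.
\]
In both cases of the theorem, $\varepsilon\le\varepsilon\kappa=\gamma\le1/2000$. Taking the block-diagonal part preserves the semidefinite order and does not increase norms. Hence on $\{|x|<10\}$ the maps $S$ and $E$ are $\kappa$-Lipschitz, and
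\begin{equation}\label{eq:norm}
0\preceq S\preceq\varepsilon I,\qquad0\preceq E\preceq\varepsilon I,\qquad E\preceq\beta S,\qquad E^2\preceq\eta\ell E\preceq\varepsilon S.
\end{equation}

The map $H$ is $3\kappa$-Lipschitz. For smooth $\xi$, this follows from the classical identity behind Korn's inequality,
\[
\ip z{\nabla^2\xi[u,v]}=v^\top(\partial_uS)z+u^\top(\partial_vS)z-u^\top(\partial_zS)v.
\]
For $\xi\in C^1$, apply it to mollifications of $\xi$ and pass to the limit.

For $x,y$ in the ball and $s=y-x$, define
\begin{align*}
b(x,y)&=\ip{\xi(y)-\xi(x)}s=\int_0^1s^\top S(x+\tau s)s\,d\tau\in[0,\varepsilon|s|^2],\\
w(x,y)&=\xi(y)-\xi(x)-(H-E)(x)s.
\end{align*}
The averaging identity in the next proof is the one underlying the transportation formula for monotone operators \cite{bss}.

\begin{lemma}[Linearization error]\label{lem:error}
Let $|x|,|y|\le3$ and $0<t\le1$. Put $s=y-x$, $\psi=b(x,y)$, $m=x+ts$, and $\bar E=\frac1t\int_0^tE(x+\tau s)\,d\tau$. Then $w=w(x,y)$ can be written as $w=p+\bar Es+r$, where $|r|\le2\kappa t|s|^2$ and
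\begin{equation}\label{eq:transport}
\ip pz\le\psi+b(m,m+z)/t\qquad\text{for all }|z|\le6.
\end{equation}
Moreover,
\begin{align}
|w|&\le43\sqrt{\gamma\psi}+|s|^2/100\le|s|/10,\label{eq:w1}\\
|w|&\le\tfrac12\sqrt\psi+72\gamma|s|^2.\label{eq:w2}
\end{align}
\end{lemma}
\begin{proof}
Define
\[
p=\frac{(1-t)\xi(x)+t\xi(y)-\xi(m)}t,\qquad
r=\frac1t\int_0^t\bigl[(H-E)(x+\tau s)-(H-E)(x)\bigr]s\,d\tau.
\]
The decomposition follows from $\xi(m)-\xi(x)=\int_0^tH(x+\tau s)s\,d\tau$. The bound on $r$ holds because $H-E$ is $4\kappa$-Lipschitz. Expanding inner products gives
\[
0\le(1-t)\,b(x,m+z)+t\,b(y,m+z)=b(m,m+z)-t\ip pz+t(1-t)\psi,
\]
which proves \eqref{eq:transport}.

Taking $z$ of length $h$ in the direction of $p$ gives $|p|\le\psi/h+\varepsilon h/t$. Choose $h=\sqrt{t\psi/\varepsilon}\le|s|\le6$, or let $h\to0$ if $\psi=0$. This yields $|p|\le2\sqrt{\varepsilon\psi/t}$. By Jensen's inequality and $E^2\preceq\varepsilon S$, we also have $|\bar Es|^2\le\varepsilon\psi/t$. Thus, for every $t\in(0,1]$,
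\[
|w|\le3\sqrt{\varepsilon\psi/t}+2\kappa t|s|^2.
\]
The choice $t=1/(200\kappa)$ gives the first inequality in \eqref{eq:w1}. The second follows from $\psi\le\gamma|s|^2$ and $|s|\le6$. The choice $t=36\varepsilon$ gives \eqref{eq:w2}.
\end{proof}

Our potential is
\[
W(x)=|\xi(x)|^2\exp\bigl(\phi(x)/16\bigr),\qquad\text{where }\phi(x)=\ip{\xi(x)}x=b(0,x)\ge0.
\]

\begin{lemma}[Decrease of the potential]\label{lem:pot}
Let $|x|\le2$ and $\xi(x)\ne0$. The next iterate $y$ is well defined, $|y|\le3$, and $s=y-x\ne0$. With $q=b(x,y)/|s|^2$,
\[
\log\frac{W(x)}{W(y)}\ge\frac q2+\frac{|s|^2}{64},\qquad\frac{|s|^2}4\le W(y)\le2|s|^2.
\]
\end{lemma}
\begin{proof}
The symmetric part of $M=I+(H-E)(x)$ is at least $(1-\varepsilon)I$. So $M$ is invertible and $\|M^{-1}\|\le1/(1-\varepsilon)$. We have $My=Mx-\xi(x)=x+w(x,0)$, so \eqref{eq:w1} gives $|y|\le1.1|x|/(1-\varepsilon)\le3$. Also $0<|s|\le5$.

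Write $w=w(x,y)$, $\psi=b(x,y)$, and $\Delta=\xi(y)-\xi(x)$. The update and \eqref{eq:w1} give
\begin{equation}\label{eq:prox}
\xi(y)=-s+w,\qquad0.9|s|\le|\xi(y)|\le1.1|s|,\qquad\ip{\xi(y)}s\le-0.9|s|^2.
\end{equation}
Expanding $|\xi(x)|^2=|\xi(y)-\Delta|^2$ and then using \eqref{eq:w2}, we obtain
\begin{align*}
|\xi(x)|^2-|\xi(y)|^2&=2\psi+|\Delta|^2-2\ip w\Delta\\
&\ge2\psi+\tfrac12|\Delta|^2-2|w|^2
\ \ge\ \psi+\tfrac12|\Delta|^2-(144\gamma)^2|s|^4.
\end{align*}
Put $a=\min\{1,|\Delta|/|s|\}$, $X=(q+a^2/2)/1.21$, and $Y=(160\gamma)^2|s|^2$. Then $X\le1$ and $Y\le|s|^2/128\le1/2$. By \eqref{eq:prox},
\[
|\xi(x)|^2/|\xi(y)|^2\ge1+X-Y\ge(1+X)(1-Y).
\]
Since $\log(1+X)\ge X\log2$ and $\log(1-Y)\ge-2Y$,
\begin{equation}\label{eq:logg}
\log\frac{|\xi(x)|^2}{|\xi(y)|^2}\ge\frac q2+\frac{a^2}4-\frac{|s|^2}{64}.
\end{equation}

Next, $\phi(y)-\phi(x)=\ip\Delta x+\ip{\xi(y)}s$. We have $\ip\Delta x\le2|\Delta|$. Since $\phi(x)\ge0$, we also have $\ip\Delta x\le\ip{\xi(y)}x\le2.2|s|$. Therefore
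\begin{equation}\label{eq:phi}
\phi(x)-\phi(y)\ge0.9|s|^2-2.2a|s|\ge\tfrac12|s|^2-4a^2.
\end{equation}
Adding one sixteenth of \eqref{eq:phi} to \eqref{eq:logg} proves the first claim. The second follows from \eqref{eq:prox} and $0\le\phi(y)\le2.2|s|-0.9|s|^2\le1.35$.
\end{proof}

\begin{lemma}[Drift]\label{lem:drift}
In the setting of Lemma~\ref{lem:pot}, let $\xi(x^*)=0$ and $|x^*|\le2$. With $C_0=4\cdot10^5$,
\[
|y-x^*|^2-|x-x^*|^2\le C_0\,q\min\{\gamma,\ \beta^2\kappa^2|s|\}.
\]
\end{lemma}
\begin{proof}
Put $v=y-x^*$ and $\varphi=b(x^*,y)=\ip{\xi(y)}v\ge0$. Then $|v|\le5$. By \eqref{eq:prox}, the quantity to be bounded is
\[
D=2\ip sv-|s|^2=2\ip wv-2\varphi-|s|^2.
\]
By \eqref{eq:w1}, $D\le430\sqrt{\gamma q}\,|s|-0.9|s|^2\le C_0\gamma q$. This is the first bound.

For the second, let $u=(|s|^2+\varphi)^{1/2}\in(0,6]$. Since $S$ is positive semidefinite and $\kappa$-Lipschitz, for $0<h\le1$ we have
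\[
\varphi\ge\int_0^hv^\top S(y-\tau v)v\,d\tau\ge h\,v^\top S(y)v-\tfrac12\kappa h^2|v|^3.
\]
Taking $h=u/6$ gives $v^\top S(y)v\le17\kappa u$. Using the Lipschitz bound again,
\begin{equation}\label{eq:radial}
v^\top S(y')v\le70\kappa u\qquad\text{whenever }|y'|<10\text{ and }|y'-y|\le2|s|.
\end{equation}

Decompose $w=p+\bar Es+r$ as in Lemma~\ref{lem:error} with $t=1/(200\kappa)$, and put $\lambda=|s|/(10^5\beta^2\kappa^2)$. Since $|\lambda v|\le|s|$, the bound \eqref{eq:radial} holds on the segments $[x,m]$ and $[m,m+\lambda v]$. Inequality \eqref{eq:transport} with $z=\lambda v$ gives
\[
\ip pv\le\psi/\lambda+14000\kappa^2u\lambda\le\psi/\lambda+0.14u^2.
\]
From $E\preceq\beta S$ we get $s^\top\bar Es\le\beta\psi/t$ and $v^\top\bar Ev\le70\beta\kappa u$. The Cauchy--Schwarz inequality for $\bar E\succeq0$ then gives
\[
\ip{\bar Es}v\le\sqrt{14000\beta^2\kappa^2u\psi}\le\psi/\lambda+14000\beta^2\kappa^2u\lambda\le\psi/\lambda+0.14u^2.
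\]
Finally, $\ip rv\le|s|^2/20$. Together these bounds yield $2\ip wv\le4\psi/\lambda+u^2$. Hence $D\le4\psi/\lambda=C_0\beta^2\kappa^2q|s|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every zero of $\xi$ in the ball is a local Nash equilibrium, because $\nabla_{ii}L^i\succeq0$ there. We may therefore assume $\xi(x_0)\ne0$.

Suppose that $|x_j|\le2$ for $0\le j\le k$. Lemma~\ref{lem:pot} shows inductively that $\xi(x_j)\ne0$, so Lemmas~\ref{lem:pot} and~\ref{lem:drift} apply to steps $0,\dots,k$. Write $s_j,q_j$ for the quantities of step $j$, and $W_j=W(x_j)$. Note that $\eta\mu\le q_j\le\gamma$.

\emph{The rate.} By Lemma~\ref{lem:pot} and the inequality $1-e^{-z}\ge z/2$ on $[0,1]$,
\[
\frac1{W_{j+1}}-\frac{e^{q_j/2}}{W_j}\ge\frac{1-e^{-|s_j|^2/64}}{W_{j+1}}\ge\frac1{256}.
\]
Iterating and applying the arithmetic--geometric mean inequality,
\begin{equation}\label{eq:W}
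\frac1{W_j}\ge\frac1{256}\sum_{i=0}^{j-1}e^{i\eta\mu/2}\ge\frac j{256}\,e^{(j-1)\eta\mu/4},\qquad1\le j\le k+1.
\end{equation}

\emph{The total drift.} Let $f(\omega)=\min\{\gamma,2\beta^2\kappa^2\sqrt\omega\}$ and $\delta_j=C_0q_jf(W_{j+1})$. Since $|s_j|\le2\sqrt{W_{j+1}}$, Lemma~\ref{lem:drift} gives
\begin{equation}\label{eq:fejer}
|x_{j+1}-x^*|^2\le|x_j-x^*|^2+\delta_j\qquad\text{for every zero $x^*$ of $\xi$ with }|x^*|\le2.
\end{equation}
The function $f$ is nondecreasing and $q_j\le2\log(W_j/W_{j+1})$, so
\[
\delta_j\le2C_0\int_{W_{j+1}}^{W_j}f(\omega)\frac{d\omega}\omega.
\]
Also $\delta_0\le C_0\gamma^2$, and $W_1\le256$ by \eqref{eq:W}. Using $\beta\kappa=\gamma/(\eta\ell)$ and $32e\gamma\le1$, we compute
\[
\int_0^{256}f(\omega)\frac{d\omega}\omega=2\gamma\log\frac{32e\beta^2\kappa^2}\gamma\le4\gamma\log\frac1{\eta\ell}.
\]
It follows that
\begin{equation}\label{eq:sum}
\sum_{j=0}^k\delta_j\le9C_0\,\gamma\log\frac1{\eta\ell}.
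\end{equation}

\emph{Confinement and convergence.} In case (a), the right side of \eqref{eq:sum} is at most $3$. Then \eqref{eq:fejer} with $x^*=0$ gives $|x_{k+1}|^2\le4$, and by induction $|x_k|\le2$ for all $k$. In case (b) this is assumed. In both cases, \eqref{eq:W}--\eqref{eq:sum} hold for all $k$.

Since $|\xi(x_k)|^2\le W_k$, undoing the normalization in \eqref{eq:W} gives \eqref{eq:rate}. The bounded sequence $x_k$ thus has a cluster point $x^*$ with $\xi(x^*)=0$ and $|x^*|\le2$. By \eqref{eq:fejer} and the summability of $\delta_j$, the whole sequence converges to $x^*$.
\end{proof}

We also justify the remark about invertible $H(\bar\theta)$. Apply Lemma~\ref{lem:error} to the two zeros $0$ and $x^*$. Here $\psi=0$, so $p=0$ for every $t$, and $\xi$ vanishes on the segment between them. An invertible Hessian makes $0$ an isolated zero, so $x^*=0$. In the original variables $\eta\|H_d\|\le\eta\ell<1$, so Theorem~\ref{thm:local} applies.

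\subsection{Proof of Theorem~\ref{thm:cycle}}

We construct a game whose interactions vanish at the vertices of a regular polygon. At those points PCGD takes a plain gradient step, which we arrange to land on the next vertex.

Let $J$ be the rotation of $\R^2$ by $\pi/2$. Fix a smooth function $\chi(x,y)$, compactly supported in the open unit ball of $\R^2\times\R^2$, that equals $\ip x{Jy}$ near $0$. Let $C_\chi=\sup\|\nabla^2\chi\|\ge1$, and set
\[
N=\Bigl\lceil\frac{4\pi C_\chi}{\eta\ell}\Bigr\rceil,\quad\alpha=\frac{2\pi}N,\quad a=\frac{\sin\alpha}\eta,\quad h=\frac{2(1-\cos\alpha)}{\eta\ell},\quad r=\frac h2\sin\frac\alpha2.
\]
Then $\eta\ell/(4C_\chi)\le\alpha\le\eta\ell/(2C_\chi)$. Hence $aC_\chi\le\ell/2$ and $h\le1/4$, and $r$ is at least a positive absolute constant times $(\eta\ell)^2$.

Let $p_k=(\cos k\alpha,-\sin k\alpha)$, and let $K$ be the convex hull of the points $(1-h)p_k$. The function $U_0=\frac\ell4\operatorname{dist}(\cdot,K)^2$ is convex, with $\frac\ell2$-Lipschitz gradient. The normal cone of $K$ at $(1-h)p_k$ has axis $p_k$ and half-angle $\alpha/2$. So $U_0(x)=\frac\ell4|x-(1-h)p_k|^2$ for $|x-p_k|\le2r$.

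Let $U$ be the convolution of $U_0$ with a standard radial mollifier of radius $r$. Then $0\preceq\nabla^2U\preceq\frac\ell2I$, the Hessian of $U$ is $O(\ell/r)$-Lipschitz, and $U$ vanishes near $0$. Furthermore,
\[
\nabla^2U(x)=\tfrac\ell2I\quad\text{for }|x-p_k|\le r,\qquad\eta\nabla U(p_k)=(1-\cos\alpha)p_k.
\]
Consider the game $L^1=f=-L^2$, where
\[
f(x,y)=a\ip x{Jy}+U(x)-U(y)-ar^2\sum_{k=0}^{N-1}\chi\Bigl(\frac{x-p_k}r,\frac{y-p_k}r\Bigr).
\]
The terms of the sum have disjoint supports, since distinct vertices are at distance at least $2\sin(\alpha/2)>2r$. On each support, $\nabla^2U(x)=\nabla^2U(y)=\frac\ell2I$, and the last part of $f$ has a Hessian of norm at most $aC_\chi\le\ell/2$. Thus $S=H_d=\operatorname{diag}(\nabla_{xx}f,-\nabla_{yy}f)$ lies between $0$ and $\ell I$ everywhere. It is $\rho_0$-Lipschitz with $\rho_0=C'/(\eta^2\ell)$, for an absolute constant $C'$. Near the origin $f=a\ip x{Jy}$, so $0$ is a Nash equilibrium and $H(0)$ is invertible.

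At $(p_k,p_k)$, the last part of $f$ has zero gradient and cancels the mixed Hessian $aJ$. So $H_o=0$ there, and both components of $\xi$ equal $aJp_k+\nabla U(p_k)$. Each player therefore moves to
\[
p_k-\sin\alpha\,Jp_k-(1-\cos\alpha)p_k=p_{k+1}.
\]
This is an orbit of period $N$ at distance $\sqrt2$ from $0$.

Finally, replace $f$ by $\lambda^2f(\cdot/\lambda)$ with $\lambda=\rho_0/\rho$. The bounds on $S$ are unchanged, $S$ becomes $\rho$-Lipschitz, and the orbit is dilated by $\lambda$. The theorem follows with $C=\sqrt2\,C'$.\qed

\subsection{Proof of Proposition~\ref{prop:escape}}

For $x,y\in\R^2$, put $u=(x+y)/2$ and $v=x-y$. With $J$ as above and $\omega=R^2/2$, define
\begin{gather*}
Q(u)=(1+2|u|^2)I-u(Ju)^\top-(Ju)u^\top,\qquad\Phi=\tfrac12v^\top Q(u)v,\\
L^1=\Phi+\omega\ip x{Jy},\qquad L^2=\Phi-\omega\ip x{Jy}.
\end{gather*}
Then $S$ is the Hessian of $\Phi$ in $(x,y)$, which does not depend on $\omega$. Direct differentiation gives
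\[
\nabla_{vv}\Phi\succeq I,\qquad\nabla_{uu}\Phi\succeq|v|^2I,\qquad\|\nabla_{uv}\Phi\|\le8|u||v|.
\]
Hence $S\succeq0$ when $|u|\le1/8$, and \eqref{eq:mono} holds on $\{\|\theta\|\le1/8\}$ with absolute constants.

At a point $(x,y)=(u,u)$ we have $\xi=\omega(Ju,Ju)$. Both diagonal blocks of $H$ equal $Q(u)$, and both off-diagonal blocks equal $\omega J-Q(u)$. In particular, $0$ is a strict local Nash equilibrium. The matrix $H(0)$ acts as $\omega J$ on $\{x=y\}$ and as $2I-\omega J$ on $\{x=-y\}$, so it is invertible.

Let $r=|u|\in[\sqrt\omega,1/8]$ and $\eta\le1/2$. Since $\eta\|Q(u)\|<1$, the matrix $I+\eta H_o$ is invertible. PCGD maps $(u,u)$ to $(u+s,u+s)$, where $(I-\eta Q+\eta\omega J)s=-\eta\omega Ju$. Put $p=1-\eta(1+2r^2)$, $q=\eta r^2$, and $\nu=\eta\omega$. In the orthonormal basis $(u/r,Ju/r)$,
\[
I-\eta Q+\eta\omega J=\begin{pmatrix}p&q-\nu\\q+\nu&p\end{pmatrix},\qquad
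s=\frac{\nu r}{p^2-q^2+\nu^2}\begin{pmatrix}q-\nu\\-p\end{pmatrix}.
\]
We have $0<\nu\le q<p\le1$, so the denominator lies in $(0,p^2]$. The radial component of $s$ is thus nonnegative, and the tangential component has length at least $\nu r$. Consequently $|u+s|^2\ge(1+\nu^2)|u|^2$. Starting from $\theta_0=(u_0,u_0)$ with $|u_0|^2=\omega$, the norm grows geometrically until the orbit leaves the ball.\qed

\subsection{Proof of Theorem~\ref{thm:local}}

As in \cite{pcgd}, we use Ostrowski's theorem. We need the following form \cite[10.1.3--10.1.4]{ortega}: if a map is defined near a fixed point and is differentiable at that point, with a derivative of spectral radius below $1$, then its iterates converge to that point at an exponential rate from all nearby starting points.

Let $\eta<\eta_*$, so that $G=2I+\eta(S-2H_d)\succ0$. The symmetric part of $I+\eta H_o$ is $(G+\eta S)/2\succ0$, so the PCGD map is defined near $\bar\theta$. Because $\xi(\bar\theta)=0$ and $H_o$ is continuous, the map is differentiable at $\bar\theta$, with derivative
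\[
T=I-\eta(I+\eta H_o)^{-1}H=(I+\eta H_o)^{-1}(I-\eta H_d).
\]
Let $Tu=\lambda u$ for a complex unit vector $u$. Define real numbers $p,\sigma,a$ by $p=1-\eta u^*H_du$, $\sigma=\eta u^*Su\ge0$, and $\mathrm ia=\eta u^*Au$. Then $p=\lambda(p+\sigma+\mathrm ia)$ and $2p+\sigma=u^*Gu>0$. Since
\[
|p+\sigma+\mathrm ia|^2-p^2=\sigma(2p+\sigma)+a^2,
\]
we have $|\lambda|<1$ unless $\sigma=a=0$. In that case $p>0$, so $\lambda=1$ and $Hu=0$, contradicting invertibility. Ostrowski's theorem gives local convergence.

The bound $\eta_*\ge1/\|H_d\|$ follows from $S\succeq0$. For the other bound, let $Z$ be the unitary matrix that multiplies the $j$th block by $e^{2\pi\mathrm ij/n}$. Then $H_d=\frac1n\sum_{k=0}^{n-1}Z^kSZ^{-k}$, and so
\[
2H_d-S=\frac2n\sum_{k=1}^{n-1}Z^kSZ^{-k}-\Bigl(1-\frac2n\Bigr)S\preceq\frac{2(n-1)}n\|S\|\,I.
\]

Now let the game be quadratic with $A=0$, so that $H=S\succ0$, and let $\eta>\eta_*$. Then $G$ has a negative eigenvalue, so $S^{-1/2}(\eta^{-1}I+H_o)S^{-1/2}$ has an eigenvalue $m<1/2$. Either the update is undefined, or $m\ne0$ and $T$ has the real eigenvalue $1-1/m$, whose modulus exceeds $1$. In both cases local convergence fails.

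Finally, take $n$ scalar players with the common loss $\frac12\theta^\top S\theta$, where $S=I-\frac{1-\delta}n\mathbf1\mathbf1^\top$ and $0<\delta<1$. Then $\|S\|=1$ and $\lambda_{\max}(2H_d-S)=2(n-1+\delta)/n-\delta$. Hence $\eta_*\to n/(n-1)$ as $\delta\to0$, which proves that the constant is optimal.\qed

\end{document}
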